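# Convergence of iterative M-estimators for location with rough score functions

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the iterations of Klein and Yohai (1979) for an M-estimator of location with known scale. Their score function is allowed an additional rough term of bounded variation, varying on a compact set. When this term is present, we assume that the score has finite variance and a continuous nonzero derivative on some interval, and that the errors have a positive continuous density there and near the compact set. Under a stability condition on the step size, and if the score has no increasing singular part, the iteration converges to an exact root from every nearby start with probability tending to one. It does so almost surely for all large samples if the positive part of the derivative of the rough term is also square integrable. For nondecreasing scores and continuous weights in the step size, both conditions are necessary.

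**1. Introduction.** Suppose that $x_1,x_2,\dots$ are independent observations from $F(x-\theta)$. An M-estimator of $\theta$ (Huber (1964)) is a root of

$$\Psi_n(t)=\frac1n\sum_{i=1}^n\psi(x_i-t)=0,\tag{1.1}$$

where $\int\psi\,dF=0$. A root is usually sought by iterating

$$\hat\theta_{n,j+1}=\eta_n(\hat\theta_{n,j}),\qquad \eta_n(t)=t+\frac{\Psi_n(t)}{R_n(t)},\qquad R_n(t)=\frac1n\sum_{i=1}^n r(x_i-t),\tag{1.2}$$

from a preliminary estimate $\hat\theta_{n,0}$. The choice $r=\psi'$ gives the Newton-Raphson method, $r(x)=\psi(x)/x$ the iterated weighted mean, and a constant $r$ the gradient method. We write $\hat\theta_n$ for the limit of (1.2), and put $\hat\theta_n=\hat\theta_{n,0}$ when there is no limit.

Extending work of Collins (1976), Klein and Yohai (1979) proved that, almost surely for large $n$, the iteration converges to a root of (1.1) from any strongly consistent start. They also proved consistency and asymptotic normality of $\hat\theta_n$. They require $\psi$ to be continuous and piecewise continuously differentiable with a dominated derivative, and $0<\int\psi'dF/\int r\,dF<2$. Their proof uses contractions. Klein and Yohai (1981) treated the linear model, and Dominitz and Sherman (2005) gave a general theory of asymptotic contractions. Mei, Bai and Montanari (2018) obtained convergence of the gradient method from uniform convergence of second derivatives of the loss.

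Two other kinds of results allow less smoothness. Majorization gives convergence for every sample when the step comes from a quadratic bound on the loss of each observation. See Huber (1981) and, for the weighted mean under the name of mean shift, Aliyari Ghassabeh (2013), Huang, Fu and Sidiropoulos (2018) and Yamasaki and Tanaka (2023). Stochastic expansions, as in Johansen and Nielsen (2013) and Forneron (2023), allow discontinuous scores. They locate the iterates up to a small remainder, which does not decide whether the iterates converge for a given sample.

The following scores lie outside the contraction argument:

(i) the $L_p$ scores

$$\psi(x)=|x|^{p-1}\operatorname{sgn}x,\qquad 1<p<2,\tag{1.3}$$

for which $\Psi_n$ has infinite slope at every observation;

(ii) scores with downward jumps, such as that of the skipped mean,

$$\psi(x)=x\,1\{|x|\le k\};\tag{1.4}$$

(iii) Lipschitz scores whose derivative is very large on a dense open subset, of small measure, of some interval.

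We write $\psi=\psi_0+\psi_1$, where $\psi_0$ is of the kind considered by Klein and Yohai and $\psi_1$ has bounded variation. If $\psi_1$ is not constant, we need a finite variance, one interval on which $\psi$ is smooth with nonzero derivative, and a positive continuous density there and where $\psi_1$ varies.

Theorem 2.1 shows that, for stable step sizes, the iteration converges to an exact root with probability tending to one if $\psi_1$ has no increasing singular part. The almost sure conclusion holds if also $(\psi_1')^+\in L^2$. The theorem contains Theorem 2.1 of Klein and Yohai as the case $\psi_1=0$. Theorem 2.2 deduces asymptotic normality by a standard argument.

Theorem 2.3 shows that both conditions are necessary for convergence from all nearby starts, in a class that includes every nondecreasing $\psi$ satisfying our assumptions with continuous $r$. For example, take (1.3), a symmetric $F$ with finite variance and positive continuous density, and a constant $r>\frac12\int\psi'dF$. Convergence from all nearby starts then has probability tending to one for every $p\in(1,2)$. It holds almost surely for all large $n$ if and only if $p>3/2$. To our knowledge, neither the sufficiency nor the necessity of these conditions was known.

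The idea is that $\Psi_n$ may have many steep pieces, but only those lying near the level zero can obstruct convergence. We measure these pieces by a covering argument like the one behind the Hardy-Littlewood maximal inequality. We then move the level by a normal variable extracted from the sample. This kind of averaging is familiar from the estimate of Wegner (1981) and its variants based on a sample mean (see Chulaevsky and Suhov (2014)). Square integrability enters much as in Hsu and Robbins (1947). The exponent $3/2$ also occurs in the Bahadur-Kiefer representation of $L_p$ estimators (Arcones (1996)).

We do not treat an estimated scale, and we prove necessity only for nondecreasing $\psi_1$.

**2.** Call a Borel function $q$ *regular* if it is continuous at $F$-almost every point and $\sup_{|t|<\delta_0}|q(x-t)|$ is $F$-integrable for some $\delta_0>0$. We use the following assumptions.

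A.1 – $\psi=\psi_0+\psi_1$ is a Borel function, where

(i) for some $\delta_0>0$ and $F$-almost every $x$, $\psi_0$ is absolutely continuous on $[x-\delta_0,x+\delta_0]$, and its derivative there agrees Lebesgue-a.e. with a regular function $\psi_0'$;

(ii) $\psi_1$ has bounded variation, each value $\psi_1(y)$ lies between $\psi_1(y-)$ and $\psi_1(y+)$, and the signed measure $\nu=d\psi_1$ has compact support $K$.

A.2 – If $K$ is not empty, then

(i) $F$ has a positive continuous density $f$ on an open set $U\supset K$;

(ii) $U\setminus K$ contains an open interval $J$ on which $\psi$ has a continuous derivative without zeros;

(iii) $\int\psi^2dF<\infty$.

A.3 – $\psi$ is $F$-integrable and $\int\psi\,dF=0$.

Let $d\nu=\psi_1'\,dy+d\nu_s$ be the Lebesgue decomposition, so that $\nu_s$ carries the jumps and the singular continuous part. Put

$$a_0=\int\psi_0'\,dF,\qquad a=a_0+\int_K\psi_1'f\,dy,\qquad \lambda=a+\int_K f\,d\nu_s.\tag{2.1}$$

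A.4 – $r$ is regular, and $\gamma=\int r\,dF$ satisfies $0<\lambda<2\gamma$.

Let $E_n(\delta)$ be the event that $\eta_n$ is defined on $[\theta-\delta,\theta+\delta]$, maps this interval into itself, and every orbit starting in it converges to a root of (1.1).

**Theorem 2.1.** *Assume* A.1 *to* A.4, $\nu_s\le0$ *and* $a<2\gamma$. *The following hold for all sufficiently small* $\delta>0$.

(i) $P(E_n(\delta))\to1$. *If* $\hat\theta_{n,0}\to\theta$ *in probability, then* $\hat\theta_n\to\theta$ *in probability, and with probability tending to one* $\hat\theta_n$ *is the limit of* (1.2) *and solves* (1.1).

(ii) *Suppose also that* $\int[(\psi_1')^+]^2dy<\infty$. *Then almost surely* $E_n(\delta)$ *occurs for all large* $n$. *If* $\hat\theta_{n,0}\to\theta$ *a.s., then almost surely* $\hat\theta_n\to\theta$ *and, for all large* $n$, $\hat\theta_n$ *is the limit of* (1.2) *and solves* (1.1).

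**Theorem 2.2.** *Under the assumptions of Theorem* 2.1(i), *let* $\hat\theta_{n,0}\to\theta$ *in probability and* $\int\psi^2dF<\infty$. *Then* $\sqrt n(\hat\theta_n-\theta)$ *has the limit law* $\mathcal N(0,\lambda^{-2}\int\psi^2dF)$.

**Theorem 2.3.** *Assume* A.1 *to* A.4, *with* $\psi_1$ *nondecreasing and* $a_0>0$. *If* $\psi_1$ *is continuous, assume that* $r$ *is continuous. The following hold for all sufficiently small* $\delta>0$.

(i) $P(E_n(\delta))\to1$ *if and only if* $\psi_1$ *is absolutely continuous.*

(ii) *The probability that* $E_n(\delta)$ *occurs for all large* $n$ *is one if* $\psi_1$ *is absolutely continuous with* $\psi_1'\in L^2$, *and is zero otherwise.*

Assumptions A.1 to A.5 of Klein and Yohai imply ours with $\psi_1=0$, after changing the signs of both $\psi$ and $r$ if necessary. If $\psi_1$ is absolutely continuous, then $a=\lambda$ and the condition $a<2\gamma$ is automatic. In general it cannot be dropped, as the final remark shows.

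Every nondecreasing $\psi$ satisfying A.1 to A.4 has a decomposition as in Theorem 2.3. If $K\ne\emptyset$, enlarge $K$ to a finite union of compact intervals in $U$ that misses a subinterval of $J$, and let $\nu$ be the restriction of $d\psi$ to this union. For (1.3) we may take $K=[-1,1]$, and $\psi_1'\in L^2$ exactly when $p>3/2$.

For the proofs we take $\theta=0$. All $\sigma$-fields are completed, so that projections of Borel sets are measurable. We need seven lemmas. The first is a standard uniform law, as in Lemma 2.5 of Klein and Yohai.

**Lemma 2.1.** *If* $q$ *is regular and* $\varepsilon>0$, *there is* $\delta>0$ *such that, almost surely for all large* $n$,

$$\sup_{|t|\le\delta}\Big|\frac1n\sum_{i=1}^n q(x_i-t)-\int q\,dF\Big|\le\varepsilon.$$

*Proof.* By dominated convergence, $\omega(x)=\sup_{|t|<2\delta}|q(x-t)-q(x)|$ has $F$-integral less than $\varepsilon/2$ for small $\delta$. Apply the strong law to $\omega$ and $q$. ∎

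Fix $\varepsilon>0$ with

$$4\varepsilon<\lambda,\qquad 2\varepsilon<\gamma,\qquad \lambda+4\varepsilon<2(\gamma-\varepsilon).\tag{2.2}$$

We also require $a+7\varepsilon<2(\gamma-\varepsilon)$ if $a<2\gamma$, and $12\varepsilon<a_0$ if $a_0>0$.

If $K\neq\emptyset$, choose nondegenerate compact intervals $J_1\subset J$ and $J_0\subset\operatorname{int}J_1$ with $2F(J_0)\max_{J_1}|\psi'|\le\varepsilon$. If $K=\emptyset$, let both be empty. Put $I=[-\delta,\delta]$, where $\delta<\delta_0/2$ is any positive number so small that

- Lemma 2.1 applies to $\psi_0'$ and to $r$;
- $K+3I\subset U$ and $J_0+3I\subset J_1$;
- $\|\nu\|\,|f(y+t)-f(y)|\le\varepsilon$ for $y\in K$ and $t\in I$.

Here $\|\nu\|$ is the total variation. By A.1(i) and the positivity of $f$, the function $\psi_0$ is locally Lipschitz on $U$. The letters $c$ and $C$ denote positive constants that may depend on the choices just made, but not on $n$.

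Let $N=\{i\le n:x_i\in J_0\}$ and $m=|N|$, and split $\Psi_n=v+w$, where

$$v(t)=\frac1n\sum_{i\in N}\psi(x_i-t),\qquad w(t)=\frac1n\sum_{i\notin N}\psi(x_i-t).$$

Let $F_0$ be the distribution function of $F$ conditioned on $J_0$, and $\Phi$ the standard normal one. For $i\in N$ write $x_i=\kappa(\xi_i)$ with $\kappa=F_0^{-1}\circ\Phi$, and put

$$u=m^{-1/2}\sum_{i\in N}\xi_i,\qquad \zeta_i=\xi_i-u/\sqrt m .$$

If $m=0$, let $u$ be an auxiliary standard normal variable. Given $N$ and the other observations, the $\xi_i$ are independent standard normal. Hence $u$ is standard normal and independent of the $\sigma$-field $\mathcal G_n$ generated by $N$, $(x_i)_{i\notin N}$ and $(\zeta_i)_{i\in N}$. We write $\Psi_n(t;u)$ when these are held fixed and $u$ varies.

Let $G_n\in\mathcal G_n$ be the event that

$$\Big|\frac1n\sum_{i\notin N}\psi_0'(x_i-t)-a_0\Big|\le2\varepsilon\quad\text{for a.e. }t\in I\tag{2.3}$$

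and, if $K\ne\emptyset$, that $F(J_0)/2\le m/n\le2F(J_0)$ and $\sum\zeta_i^2\le2m$. Finally put

$$\Delta_n=\sup_{t\in I}\Big|\frac1n\sum_{i=1}^n\psi_1(x_i-t)-E\psi_1(x_1-t)\Big|,\qquad Y_n=\sqrt n\,(|\Psi_n(0)|+\Delta_n).$$

Since $\psi_1$ is constant on $J$, the variable $\Delta_n$ does not depend on $u$. We write $Y_n^0$ for the value of $Y_n$ at $u=0$.

**Lemma 2.2.** *Assume* A.1 *to* A.4.

(a) *On* $G_n$, *for all* $u$ *and all* $t,t'\in I$,

$$|v(t')-v(t)|\le\varepsilon|t'-t|,\qquad |w(t')-w(t)+\lambda(t'-t)|\le3\varepsilon|t'-t|+2\Delta_n,\tag{2.4}$$

*and consequently*

$$|\Psi_n(t)-\Psi_n(0)+\lambda t|\le4\varepsilon|t|+2\Delta_n.\tag{2.5}$$

(b) $Y_n/\sqrt n\to0$ *a.s. If* $K\ne\emptyset$, *then* $EY_n\le C$.

(c) *Almost surely for all large* $n$, *the event* $G_n$ *occurs and*

$$|R_n-\gamma|\le\varepsilon\ \text{ on }I,\qquad \eta_n(I)\subset I.\tag{2.6}$$

*On* $G_n$, *every zero* $\tau\in I$ *of* $\Psi_n$ *satisfies* $|\tau|\le CY_n/\sqrt n$.

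*Proof.* Let $F_n$ be the empirical distribution function. For $t\in I$,

$$\begin{aligned}\frac1n\sum_{i=1}^n\psi_1(x_i-t)&=\psi_1(-\infty)+\int[1-F_n^*(y,t)]\,d\nu(y),\\ E\psi_1(x_1-t)&=\psi_1(-\infty)+\int[1-F(y+t)]\,d\nu(y),\end{aligned}\tag{2.7}$$

where $F_n^*(y,t)$ lies between $F_n((y+t)-)$ and $F_n(y+t)$. The derivative of the second line is $-\int f(y+t)\,d\nu(y)$, which is within $\varepsilon$ of $a_0-\lambda$. With (2.3) this gives the bound for $w$. The bound for $v$ follows from the choice of $J_0$. This proves (a).

By (2.7), $\Delta_n\le\|\nu\|\sup|F_n-F|$. Thus (b) follows from A.3, A.2(iii) and the Dvoretzky-Kiefer-Wolfowitz inequality $P(\sqrt n\sup|F_n-F|>z)\le Ce^{-2z^2}$.

The conditions on $m$ and on $\sum\zeta_i^2\le\sum\xi_i^2$ hold eventually by the strong law. Then (2.3) follows from Lemma 2.1 and $|v'|\le\varepsilon$. Lemma 2.1 also gives the bound on $R_n$. By (2.2) and (2.5), there is $\rho<1$ such that eventually $|\eta_n(t)|\le\rho|t|+CY_n/\sqrt n$ on $I$. This gives (2.6). The last assertion follows from (2.5). ∎

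**Lemma 2.3.** *Assume* A.1 *to* A.4.

(a) *If* $K\neq\emptyset$, *then on* $G_n$, *for* $t\in I$, *the function* $u\mapsto\Psi_n(t;u)$ *is strictly monotone. Its derivative has absolute value at most* $C/\sqrt n$ *everywhere, and at least* $c/\sqrt n$ *for* $|u|\le\sqrt m$. *In particular,* $|Y_n-Y_n^0|\le C|u|$.

(b) *Almost surely on* $G_n$, *if a one-sided limit of* $\Psi_n$ *vanishes at* $t\in I$, *then* $\Psi_n$ *is continuous at* $t$.

*Proof.* (a) The derivative is

$$\frac1{n\sqrt m}\sum_{i\in N}\psi'(\kappa(\xi_i)-t)\,\kappa'(\xi_i),\qquad \xi_i=\zeta_i+u/\sqrt m.$$

On $J_1$ the function $\psi'$ has constant sign and $c\le|\psi'|\le C$. Also $0<\kappa'\le C$, and $\kappa'\ge c$ on $[-3,3]$. At least half of the $\zeta_i$ lie in $[-2,2]$, and for these $|\xi_i|\le3$ when $|u|\le\sqrt m$.

(b) The discontinuities in $I$ lie in the countable set of points $x_i-y$, with $i\notin N$ and $y$ an atom of $\nu$. This set does not depend on $u$. At each of its points, each of the limits $w(t\pm)+v(t)$ vanishes for at most one $u$, by (a). ∎

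In the next three lemmas we assume the hypotheses of Theorem 2.1(i). Put $b=a+6\varepsilon$, and fix $M>1$ with

$$(\gamma-\varepsilon)(1-1/M)>(b+\varepsilon)/2.$$

Call an interval $[t,t']\subset I$ *steep* if its *drop* $d=w(t)-w(t')$ exceeds $b(t'-t)$. Let $B_n$ be the event that some steep interval satisfies

$$\min(|\Psi_n(t)|,|\Psi_n(t')|)\le Md.$$

**Lemma 2.4.** *Apart from a null set, if* $G_n$ *and* (2.6) *hold and* $B_n$ *does not, then* $E_n(\delta)$ *occurs.*

*Proof.* Let $t\in I$, $z=\Psi_n(t)$ and $h=z/R_n(t)$. Suppose $z>0$. For $0<s\le h$, either $[t,t+s]$ is not steep or its drop is less than $z/M$. In both cases (2.4) gives

$$\Psi_n(t+s)\ge z-z/M-(b+\varepsilon)s.$$

Put $\Lambda(t)=\int_0^t\Psi_n$. Integrating over $s$,

$$\Lambda(t+h)-\Lambda(t)\ge\big[R_n(t)(1-1/M)-(b+\varepsilon)/2\big]h^2\ge ch^2.$$

For $z<0$, the same inequality follows from the intervals $[t-s,t]$, $0<s\le|h|$.

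Along an orbit $(t_j)$, the bounded sequence $\Lambda(t_j)$ is therefore nondecreasing, and $t_{j+1}-t_j\to0$. Hence $\Psi_n(t_j)\to0$, and the limit points of the orbit form an interval on which $\Lambda$ is constant.

Suppose this interval has interior points. Then $\Psi_n=0$ a.e. in its interior, so the one-sided limits vanish there. By Lemma 2.3(b), $\Psi_n$ vanishes throughout the interior. The orbit enters the interior and then stops, a contradiction.

Thus $t_j$ converges to some $\tau$. Either $\Psi_n(\tau)=0$ or a one-sided limit vanishes at $\tau$. In the second case Lemma 2.3(b) again gives $\Psi_n(\tau)=0$. ∎

Put $g(s)=n^{-1}\sum_{i\notin N}(\psi_0'+\psi_1')(x_i-s)$.

**Lemma 2.5.** *On* $G_n$ *there are at most countably many disjoint open intervals* $P_k\subset I$, *and numbers* $0<d_k\le C\Delta_n$, *none depending on* $u$, *such that*

(i) $d_k\le C\int_{P_k}(g-a-5\varepsilon)^+ds$;

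(ii) *for every* $u$ *at which* $B_n$ *occurs, there is* $k$ *with* $|\Psi_n(s;u)|\le Cd_k$ *for all* $s\in P_k$.

*Proof.* Since $\nu_s\le0$, we have $\lambda\le a$ and

$$w(s)-w(s')\le\int_s^{s'}g\qquad\text{for }s\le s'\text{ in }I.\tag{2.8}$$

Let $[t,t']$ be steep, with drop $d$. By (2.4), $d\le(a+3\varepsilon)d/b+2\Delta_n$, so $d\le C\Delta_n$. Put

$$t_1=\sup\{s\in[t,t']:w(s)\ge w(t)\},\qquad t_2=\inf\{s\in[t_1,t']:w(s)\le w(t')\}.$$

Apply (2.8) to points of these two sets tending to $t_1$ and $t_2$. This gives $\int_{t_1}^{t_2}g\ge d$. Since $t_2-t_1<d/b$,

$$\int_{t_1}^{t_2}(g-b+\varepsilon)^+ds\ge\varepsilon d/b.$$

On $(t_1,t_2)$ we have $w(t')<w<w(t)$. So the graph of $w$ over $(t_1,t_2)$ lies in the closed ball with centre $(t,w(t))$ and radius $d$, for the norm $\max(b|x|,|y|)$ on the plane.

These balls have bounded radii. By Vitali's covering lemma there is a countable disjoint subfamily such that every ball meets a selected ball of at least half its radius. Let $d_k$ be the selected radii and $P_k$ the corresponding intervals $(t_1,t_2)$. The $P_k$ are disjoint because the graphs over them are disjoint, and (i) holds.

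Suppose $[t,t']$ is a steep interval causing $B_n$. By (2.4), $|\Psi_n(t)|\le(M+2)d$. Its ball meets a selected ball with $d\le2d_k$. For $s\in P_k$, the distance from $(s,w(s))$ to $(t,w(t))$ is then at most $4d_k$. Hence

$$|\Psi_n(s)-\Psi_n(t)|\le4d_k+4\varepsilon d_k/b\le 8d_k,$$

which gives (ii). ∎

**Lemma 2.6.** $P(B_n\cap G_n)\to0$. *If* $(\psi_1')^+\in L^2$, *then* $\sum_nP(B_n\cap G_n)<\infty$.

*Proof.* If $K=\emptyset$, then $\Delta_n=0$ and there are no steep intervals on $G_n$. So let $K\ne\emptyset$, and write $I(z)=\{s\in I:\sqrt n|s|\le z\}$.

Condition on $\mathcal G_n$, with $G_n$ occurring. Suppose $B_n$ occurs at a value $u$ with $l\le|u|<l+1$, where $l\ge0$ is an integer. On the interval $P_k$ of Lemma 2.5(ii) we have $|\Psi_n|\le C\Delta_n$. Therefore (2.5) and Lemma 2.3(a) give

$$P_k\subset I\big(C(Y_n^0+l+1)\big).$$

For fixed $k$, apply Lemma 2.3(a) at one point of $P_k$. The values $|u|\le\sqrt m$ satisfying the inequality in Lemma 2.5(ii) form a set of Lebesgue measure at most $C\sqrt n\,d_k$. Summing over $k$ and $l$, and using Lemma 2.5(i), we obtain

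$$P(B_n\mid\mathcal G_n)\le2e^{-m/2}+C\sqrt n\sum_{l\ge0}e^{-l^2/2}\int_{I(C(Y_n^0+l+1))}(g-a-5\varepsilon)^+ds.$$

The right side is independent of $u$. In taking its expectation we may therefore restrict to $|u|\le1$, at the cost of a constant factor. There $Y_n^0\le Y_n+C$, and so

$$P(B_n\cap G_n)\le Ce^{-cn}+C\sqrt n\sum_{l\ge0}e^{-l^2/2}\,E\Big[1_{G_n}\int_{I(C(Y_n+l+1))}(g-a-5\varepsilon)^+ds\Big].\tag{2.9}$$

Choose $\beta_0>0$ with $\max_{K+I}f\cdot\int(-\psi_1'-\beta_0)^+dy\le\varepsilon$. For $\beta\ge\beta_0$ put

$$q_\beta=\min(\max(\psi_1',-\beta_0),\beta),\qquad e_\beta=(\psi_1'-\beta)^+.$$

Both functions vanish off $K$, and $\psi_1'\le q_\beta+e_\beta$. Also $Eq_\beta(x_1-s)\le a-a_0+2\varepsilon$ for $s\in I$. Let

$$Q_n(s)=\frac1n\sum_{i=1}^n q_\beta(x_i-s)-Eq_\beta(x_1-s).$$

By (2.3), on $G_n$ and for a.e. $s\in I$,

$$(g(s)-a-5\varepsilon)^+\le\frac1n\sum_{i=1}^n e_\beta(x_i-s)+2\beta\,1\{Q_n(s)>\varepsilon\}.\tag{2.10}$$

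Define $Y'$ like $Y_n$, but omit the centred summands with $i=1$. Then $Y'$ is independent of $x_1$ and $EY'\le C$. If $e_\beta(x_1-s)>0$, then $x_1\in K+I$, so $Y_n\le Y'+C$. By symmetry, the first term of (2.10) contributes to the expectation in (2.9) at most

$$\int_I Ee_\beta(x_1-s)\;P\big(\sqrt n|s|\le C(Y'+l+1)\big)\,ds\le\frac{C(l+1)}{\sqrt n}\int e_\beta\,dy.$$

Put $\pi_n(\beta)=\sup_{s\in I}P(Q_n(s)>\varepsilon)$. We have shown that, with constants independent of $\beta$,

$$P(B_n\cap G_n)\le Ce^{-cn}+C\int(\psi_1'-\beta)^+dy+C\sqrt n\,\beta\,\pi_n(\beta).\tag{2.11}$$

For fixed $\beta$, Hoeffding's inequality makes $\pi_n(\beta)$ exponentially small in $n$. Letting $n\to\infty$ and then $\beta\to\infty$ proves the first assertion.

If $(\psi_1')^+\in L^2$, the variance of $q_\beta(x_1-s)$ has a bound $\sigma^2$ independent of $\beta$ and $s$. By Bennett's inequality, a mean of $n$ independent centred variables, each at most $2\beta$ and with variance at most $\sigma^2$, exceeds $\varepsilon$ with probability at most

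$$\Big(\frac{e\sigma^2}{2\beta\varepsilon}\Big)^{n\varepsilon/(2\beta)}.$$

Take $\beta=\varepsilon n/6$ for large $n$. Then $\pi_n(\beta)\le Cn^{-3}$, so the last term of (2.11) is summable. The middle term is also summable, because

$$\sum_{n\ge1}\int(\psi_1'-\varepsilon n/6)^+dy\le\frac3\varepsilon\int[(\psi_1')^+]^2dy.\qquad∎$$

The last lemma serves for the converse. Put $S_n=n\Psi_n$, and let $L=\psi(J_0)$, a nondegenerate interval when $K\ne\emptyset$. Let $H_n$ be the event that $\sum_{i\le n}\psi_0'(x_i-t)\ge a_0n/2$ for a.e. $t\in I$. For $y\in K$ put

$$Z_n(y)=1_{H_n}\,\#\{i\le n:\ x_i-y\in I,\ -S_n((x_i-y)-)\in L\}.$$

**Lemma 2.7.** *Under the assumptions of Theorem* 2.3, *with* $K\neq\emptyset$, *we have* $\inf_{y\in K}P(Z_n(y)\ge1)\ge c$ *for all large* $n$.

*Proof.* Since $12\varepsilon<a_0$, the events $G_{n-1}$ and $x_n\in K+I$ together imply $H_n$ for large $n$. By symmetry,

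$$EZ_n(y)\ge n\int_I P\big(G_{n-1},\ -S_{n-1}(t)\in L+\psi(y+)\big)f(y+t)\,dt.\tag{2.12}$$

Let $|t|\le n^{-1/2}$. By Lemmas 2.2 and 2.3(a), with probability at least $1/2$ the event $G_{n-1}$ occurs and $|S_{n-1}(t;0)|\le C\sqrt n$. On this event, $S_{n-1}(t;u)$ is monotone in $u$, with slope between $c\sqrt n$ and $C\sqrt n$ in absolute value for $|u|\le\sqrt m$.

The intervals $L+\psi(y+)$ have a fixed length and lie in a fixed bounded set. So $-S_{n-1}(t;u)$ belongs to $L+\psi(y+)$ on an interval of values of $u$ of length at least $c/\sqrt n$, contained in $[-C,C]$. The probability in (2.12) is thus at least $c/\sqrt n$ for these $t$, and $EZ_n(y)\ge c$.

Suppose the indices $1$ and $2$ are both counted in $Z_n(y)$, and put $S^*(t)=\sum_{i=3}^n\psi(x_i-t)$. For large $n$, all difference quotients of $S^*$ on $I$ are then at most $-a_0n/3$. Moreover, $x_1-y$ and $x_2-y$ both lie in the set

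$$\{t\in I:|S^*(t-)|\le C\}.$$

This set depends only on $x_3,\dots,x_n$, and under the bound on the difference quotients it has length at most $C/n$. Hence $E[Z_n(y)(Z_n(y)-1)]\le C$. The conclusion follows from $P(Z\ge1)\ge(EZ)^2/EZ^2$. ∎

*Proof of Theorem 2.1.* The assertions about $E_n(\delta)$ follow from Lemmas 2.2(c), 2.4 and 2.6, together with the Borel-Cantelli lemma for (ii). On $E_n(\delta)\cap G_n\cap\{\hat\theta_{n,0}\in I\}$, the estimator $\hat\theta_n$ is the limit of (1.2) and is a zero of $\Psi_n$ in $I$. Lemma 2.2 then gives $|\hat\theta_n|\le CY_n/\sqrt n$, which tends to zero a.s. ∎

*Proof of Theorem 2.2.* By Theorem 2.1, $\hat\theta_n\to0$ in probability and $P(\Psi_n(\hat\theta_n)=0)\to1$. Lemma 2.1, applied with arbitrarily small $\varepsilon$, gives

$$\frac1n\sum_{i=1}^n[\psi_0(x_i-\hat\theta_n)-\psi_0(x_i)]=-(a_0+o_P(1))\hat\theta_n.$$

Let $\alpha_n=\sqrt n(F_n-F)$. Since $F$ is uniformly continuous on $K+I$, asymptotic equicontinuity of the empirical process gives

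$$\sup_{y\in K}|\alpha_n(y+\hat\theta_n)-\alpha_n(y)|=o_P(1).$$

The jumps of $F_n$ in $U$ have size $1/n$ a.s. Hence (2.7) yields

$$\frac1n\sum_{i=1}^n[\psi_1(x_i-\hat\theta_n)-\psi_1(x_i)]=-(\lambda-a_0+o_P(1))\hat\theta_n+o_P(n^{-1/2}).$$

Adding the two expansions, $(\lambda+o_P(1))\sqrt n\,\hat\theta_n=\sqrt n\,\Psi_n(0)+o_P(1)$. The central limit theorem completes the proof. ∎

*Proof of Theorem 2.3.* If $\psi_1$ is absolutely continuous, then $a=\lambda<2\gamma$, and Theorem 2.1 gives the positive assertions. For the others we may assume $K\ne\emptyset$.

We define sets $\Gamma_n\subset K$ and events $A_n$ in two cases below. Write

$$p_n=\nu(\Gamma_n),\qquad W_n=\nu\{y\in\Gamma_n:Z_n(y)\ge1\}.$$

In each case we show that, almost surely for large $n$, $A_n$ excludes $E_n(\delta)$, and that for large $n$

$$P(A_{n+1}\mid x_1,\dots,x_n)\ge cW_n.\tag{2.13}$$

It suffices to prove (2.13) on $H_n$. There, if $x_{n+1}\in J_0+2I$ and $n$ is large, the function $\sum_{i\le n+1}\psi_0(x_i-t)$ is strictly decreasing on $I$, and so is $S_{n+1}$.

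*Case 1: $\nu$ has an atom $y_0$, of mass $\alpha$.* Let $\Gamma_n=\{y_0\}$. Let $A_n$ be the event that $\inf_I|\Psi_n|>0$. It plainly excludes $E_n(\delta)$.

If $Z_n(y_0)\ge1$, there is $t\in I$ with $-S_n(t-)\in L$ and $S_n(t+)\le S_n(t-)-\alpha$. Consider the values $z\in t+J_0+I$ with

$$0<S_n(t-)+\psi(z-t)<\alpha,\qquad S_n(t)+\psi(z-t)\ne0.$$

Since $\psi$ is bi-Lipschitz on $J_1$, they form a set of $F$-measure at least $c$. If $x_{n+1}$ is such a value, then $S_{n+1}$ is decreasing on $I$ and jumps strictly over zero at $t$, without vanishing there. So $A_{n+1}$ occurs, which proves (2.13).

*Case 2: $\psi_1$ is continuous.* Let $\Gamma_n$ be the set of $y\in K$ at which $\psi_1$ has a derivative in $(4\gamma n,\infty]$. By de la Vallée Poussin's theorem (Saks (1937), Chapter IV, §9), a continuous nondecreasing function has derivative $+\infty$ almost everywhere with respect to its singular part. Thus

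$$p_n=\nu_s(K)+\int\psi_1'\,1\{\psi_1'>4\gamma n\}\,dy.\tag{2.14}$$

Let $A_n$ be the event that $\Psi_n$ is strictly decreasing on $I$ and has a zero $\tau\in I$ with

$$\liminf_{t\to\tau,\ t\in I}\frac{|\Psi_n(t)|}{|t-\tau|}>3\gamma.$$

Suppose $A_n$ occurs. By Lemma 2.2, almost surely for large $n$, (2.6) holds and $\tau$ is interior to $I$. Since $R_n<3\gamma/2$, we have $(\eta_n(t)-\tau)/(t-\tau)<-1$ for $t\neq\tau$ near $\tau$. As $\eta_n$ is continuous, $\eta_n(\eta_n(t))>t$ for $t$ slightly larger than $\tau$. On the other hand, $\eta_n(\eta_n(\delta))\le\delta$. So $\eta_n\circ\eta_n$ has a fixed point in $(\tau,\delta]$. This point is not a zero of $\Psi_n$, so it has period two, and $E_n(\delta)$ fails.

To prove (2.13), let $T=\{t\in I:-S_n(t)\in L\}$, and let $\chi$ be the inverse of the restriction of $\psi$ to $J_0$. For $t\in T$ put

$$z(t)=t+\chi(-S_n(t))\in J_0+I.$$

If $x_{n+1}=z(t)$, then $S_{n+1}(t)=0$. Let

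$$T'=T\cap\bigcup_{i\le n}(x_i-\Gamma_n).$$

If $t\in T'$, say $x_i-t\in\Gamma_n$, and $x_{n+1}=z(t)$, then monotonicity gives

$$|S_{n+1}(t')|\ge|\psi_1(x_i-t')-\psi_1(x_i-t)|\ge4\gamma n|t'-t|$$

for $t'\in I$ near $t$. Thus $x_{n+1}\in z(T')$ implies $A_{n+1}$ for large $n$.

The function $\chi$ is bi-Lipschitz, and on $H_n$ we have $|S_n(t')-S_n(t)|\ge a_0n|t'-t|/2$. For large $n$ it follows that

$$|z(t')-z(t)|\ge c|S_n(t')-S_n(t)|\qquad(t,t'\in T).$$

Also $S_n$ is continuous and strictly decreasing on $I$, and $-dS_n$ dominates the sum of the measures $\nu(x_i-\cdot)$. Writing $|\cdot|$ for Lebesgue measure, we get

$$|z(T')|\ge c|S_n(T')|\ge c\sum_{i\le n}\nu(x_i-T')\ge c\int_{\Gamma_n}Z_n(y)\,d\nu(y)\ge cW_n.$$

Since $f\ge c$ on $J_1$, this proves (2.13).

*Conclusion.* In both cases $0\le W_n\le p_n$, and Lemma 2.7 gives $EW_n\ge c_1p_n$ for large $n$, with $c_1>0$. If $\psi_1$ is not absolutely continuous, then $\inf_np_n>0$. So $\liminf P(A_n)>0$ by (2.13), and (i) follows.

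If $\psi_1$ is not absolutely continuous or $\psi_1'\notin L^2$, then $\sum p_n=\infty$. This is clear in Case 1 and follows from (2.14) in Case 2. Let $D_k=\{\sum_nW_n\le k\}$. Then

$$\sum_nE[W_n1_{D_k}]\le k,\qquad E[W_n1_{D_k}]\ge p_n\big(c_1-P(D_k^c)\big)\quad\text{for large }n.$$

Hence $P(D_k^c)\ge c_1$ for every $k$, and $P(\sum W_n=\infty)\ge c_1$.

By Lévy's conditional Borel-Cantelli lemma, infinitely many $A_n$ occur almost surely on the event where the conditional probabilities in (2.13) have infinite sum. So infinitely many $A_n$ occur with positive probability. Each $A_n$ is symmetric in $x_1,\dots,x_n$, and the Hewitt-Savage zero-one law shows that this probability is one. This proves (ii). ∎

*Remark.* The condition $a<2\gamma$ cannot be omitted from Theorem 2.1. Take (1.4) and $F=\Phi$, with $\psi_0$ the Huber function and $K=\{-k,k\}$. Then $\nu_s\le0$ and

$$0<\lambda=a-2k\Phi'(k)<a.$$

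Let $r$ be a constant $\gamma$ with $\lambda<2\gamma<a$. Then A.1 to A.4 hold, and (2.6) holds eventually. By Lemma 2.1, for small $\delta$ and almost surely for large $n$, the map $\eta_n$ consists on $I$ of finitely many linear pieces of slope less than $-1$, separated by jumps. By Lemma 2.3(b), an orbit can then converge only by landing exactly on one of the finitely many zeros. Since $\eta_n$ is finite-to-one, this happens for at most countably many starts in $I$.
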